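\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition*}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\bS}{\mathbf S}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Least Attainable Bias of the Residual Variance in Probabilistic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood and minimum message length estimates of the residual variance in probabilistic principal component analysis both have a bias of order $1/N$. We determine how small the bias can be made. For signals separated from the noise, we construct an estimate with bias $O(e^{-cN})$, uniformly in the ambient and latent dimensions, and show that the exponential order is optimal. The estimate does not require the latent dimension and is efficient when that dimension is $o(N)$. In the proportional regime the separation threshold is sharp. Below it, with a fixed latent dimension, the least bias compatible with a root mean squared error $A/N$ is $A^{-\kappa+o(1)}/N$ for an explicit exponent $\kappa$. With a proportional latent dimension, the rate $1/N$ is itself unattainable there.
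\end{abstract}

\section{Introduction}

Probabilistic principal component analysis (PCA)~\cite{TB} explains the covariance of multivariate data by a few latent directions and isotropic noise. The observations $\mathbf x_1,\ldots,\mathbf x_N\in\mathbb R^K$ are independent, with
\begin{equation}
\label{eqn:model}
\mathbf x_t\sim\mathcal N(\bm\mu,\Sig),\qquad \Sig=\mathbf A\mathbf A'+\tau\mathbf I_K,
\end{equation}
where the loading matrix $\mathbf A$ has rank $J$, $1\leq J<K$, and $\tau>0$ is the residual variance. We denote the eigenvalues of $\Sig$ by
\[
\eta_1\geq\cdots\geq\eta_J>\eta_{J+1}=\cdots=\eta_K=\tau
\]
and the signal-to-noise ratios by $\rho_j=\eta_j/\tau-1$. Put $n=N-1$ and $m=K-J$, and let $\bS$ be the sample covariance matrix with divisor $n$.

Maximum likelihood underestimates $\tau$. Makalic and Schmidt~\cite{MS} derived a minimum message length (MML) estimate and proved, for fixed $K$ and $J$ and distinct signal eigenvalues, that
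\begin{align}
\E(\widehat\tau_{\mathrm{ML}}-\tau)&=-\frac{\tau}{N}\Bigl(J+1+\sum_{j\leq J}\rho_j^{-1}\Bigr)+O(N^{-2}),\nonumber\\
\E(\widehat\tau_{\mathrm{MML}}-\tau)&=\frac{\tau}{Nm}\Bigl(J^2+\sum_{j\leq J}\rho_j^{-1}\Bigr)+O(N^{-2}).
\label{eqn:ms}
\end{align}
For moderate $J$, MML thus reduces the constant in the bias but not its order. They also obtained a normal limit with a nonzero centring when $K/N\to\gamma<1$, $J$ is fixed, and $\rho_J$ exceeds a threshold that lies strictly above the Baik--Ben Arous--P\'ech\'e (BBP) value $\sqrt\gamma$~\cite{BBP}.

Other corrections are known. Kritchman and Nadler~\cite{KN} and Passemier, Li and Yao~\cite{PLY} correct the leading term, and the latter prove a centred normal limit for fixed $J$ and $\rho_J>\sqrt\gamma$. Ch\'etelat and Wells~\cite{CW} show that the error rate $1/N$ cannot be improved in this regime. Mestre~\cite{Mestre} estimates population eigenvalues consistently under a separation condition, and a central limit theorem for complex data is given in~\cite{YCND}. General methods of bias reduction reach any fixed power of $1/N$ in fixed dimension~\cite{WN} and extend to dimensions small relative to $N$~\cite{K1,K2}; see also~\cite{CK}. To our knowledge, none of these works identifies the least attainable bias for $\tau$.

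We study that question over all estimators and obtain three results.
\begin{itemize}
\item Under the separation condition, the bias $O(N^{-1})$ in \eqref{eqn:ms} can be replaced by $O(e^{-cN})$, with a mean squared error within a factor $1+O(J/N)$ of the Cram\'er--Rao bound (Theorem~\ref{thm:upper}). The result allows $K>N$, repeated signal eigenvalues, and an unknown $J$ proportional to $K$. A bias smaller than $e^{-CN}$ is impossible (Theorem~\ref{thm:lower}).
\item Below the BBP threshold, no estimator with error of order $1/N$ has bias $o(1/N)$. For fixed $J$, we find the exact exponent at which bias can be exchanged for mean squared error (Theorem~\ref{thm:frontier}).
\item When $J$ is proportional to $N$, an explicit critical signal strength divides the classes on which the rate $1/N$ is attainable with exponentially small bias from those on which it is not attainable at all (Corollary~\ref{cor:above} and Theorem~\ref{thm:rate}).
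\end{itemize}

Several ideas are borrowed. Unbiased estimation of a polynomial approximation goes back to~\cite{LNS} and is used for Schatten norms in~\cite{TV}. Cycle statistics for $\tr\Sig^k$ are used in~\cite{KV}, and for spiked likelihood ratios in~\cite{BM}. Doss and Sethuraman~\cite{DS} showed qualitatively that vanishing bias forces unbounded variance when no unbiased estimate exists, and Hirano and Porter~\cite{HP} used limit experiments to exclude asymptotic unbiasedness. Theorem~\ref{thm:frontier} relies on the likelihood ratio limits of~\cite{OMH}, and Theorem~\ref{thm:rate} starts from an inequality of Bhattacharyya's type~\cite{Bh}.

Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:bias} treats separated signals, Section~\ref{sec:prop} treats the threshold and the region below it, and Section~\ref{sec:disc} discusses what remains open. The Appendix contains the proofs that are deferred or sketched in the text.

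\section{Polynomial estimation of the residual variance}
\label{sec:est}

\subsection{Separation}
Define
\[
\psi(z)=\frac1n\sum_{i=1}^K\frac{\eta_i^2}{|z-\eta_i|^2},\qquad z\in\mathbb C .
\]
The condition of~\cite{Mestre} asks that $\psi<1$ somewhere between $\tau$ and $\eta_J$. We use a uniform version of it.

\begin{definition*}
For $0<\eps<1/2$, the class $\Theta_n(\eps)$ consists of the $K\times K$ matrices \eqref{eqn:model}, with any $\tau>0$ and any $1\leq J\leq(1-\eps)K$, such that $\eta_1\leq\tau/\eps$ and
\begin{equation}
\label{eqn:sep}
\psi(w_0)\leq1-\eps\quad\text{for some }w_0\in[(1+\eps)\tau,\ \eta_J-\eps\tau].
\end{equation}
\end{definition*}

Every summand in $\psi(w_0)$ is at least $\eps^2$, so $K\leq n/\eps^2$ on this class. In statements about $\Theta_n(\eps)$, the positive constants $c$, $C$ and $n_0$ depend only on $\eps$.

\subsection{Unbiased estimates of traces}
Write $\bS=n^{-1}\sum_{t\leq n}\mathbf y_t\mathbf y_t'$ with independent $\mathbf y_t\sim\mathcal N(\mathbf 0,\Sig)$, and let $(n)_k=n(n-1)\cdots(n-k+1)$. For a real polynomial $f(x)=\sum_lf_lx^l$ of degree $d\leq n$, put
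\[
V[f]=f_0K+\sum_{l=1}^d\frac{f_l}{(n)_l}\sum_{t_1,\ldots,t_l\ \mathrm{distinct}}
\tr(\mathbf y_{t_1}\mathbf y_{t_1}'\cdots\mathbf y_{t_l}\mathbf y_{t_l}'),
\qquad U[f]=\E(V[f]\mid\bS).
\]
Both are unbiased for $\tr f(\Sig)$. By sufficiency and invariance, $U[f]$ is a known function of the sample eigenvalues. We may therefore take $\Sig$ diagonal when analysing it.

We need a variance bound that stays accurate when $d$ is proportional to $n$. For a word $\bi=(i_1,\ldots,i_k)\in\{1,\ldots,K\}^k$, set $i_{k+1}=i_1$ and
\begin{equation}
\label{eqn:coef}
c_f(\bi)=\frac1{2\pi\mathrm i}\oint f'(z)\prod_{l=1}^k\frac{\eta_{i_l}}{z-\eta_{i_l}}\,dz,
\qquad
\wt(\bi)=\prod_{l=1}^k\bigl(1+2\#\{l'<l:i_{l'}=i_l\}\bigr),
\end{equation}
where the contour encloses the spectrum. If $v$ occurs $d_v$ times in $\bi$, then $\wt(\bi)=\prod_v(2d_v-1)!!$. Both quantities are thus symmetric in $\bi$. Summing over $i_k,\ldots,i_1$ in turn gives, for $a_v\geq0$,
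\begin{equation}
\label{eqn:sum}
\sum_{\bi}\wt(\bi)\prod_{l=1}^ka_{i_l}\leq\Bigl(\sum_va_v+2k\max_va_v\Bigr)^k .
\end{equation}

\begin{lem}
\label{lem:var}
Let $\mathbf H_t=\Sig^{-1/2}\mathbf y_t\mathbf y_t'\Sig^{-1/2}-\mathbf I_K$. Then $V[f]=\tr f(\Sig)+\sum_{k=1}^dV_k$, where the variables
\[
V_k=\frac1{k\,(n)_k}\sum_{t_1,\ldots,t_k\ \mathrm{distinct}}\ \sum_{\bi}c_f(\bi)\prod_{l=1}^k(\mathbf H_{t_l})_{i_li_{l+1}}
\]
are centred and uncorrelated, and
\begin{equation}
\label{eqn:var}
\E V_k^2\leq\frac2{k\,(n)_k}\sum_{\bi}c_f(\bi)^2\wt(\bi).
\end{equation}
\end{lem}

\begin{proof}
For small $\mathbf E$, Cauchy's formula and integration by parts give
\[
\tr f(\Sig+\mathbf E)-\tr f(\Sig)=\sum_{k\geq1}\frac1{2\pi\mathrm ik}\oint f'(z)\tr\{(z\mathbf I_K-\Sig)^{-1}\mathbf E\}^k\,dz .
\]
With $\mathbf E=\Sig^{1/2}\mathbf H\Sig^{1/2}$, the $k$-th term is $k^{-1}\sum_{\bi}c_f(\bi)\prod_lH_{i_li_{l+1}}$. Now substitute $\mathbf y_t\mathbf y_t'=\Sig+\Sig^{1/2}\mathbf H_t\Sig^{1/2}$ in $V[f]$. The terms with $k$ factors $\mathbf H_t$ form the average, over distinct indices, of a $k$-linear form whose diagonal is that $k$-th term. Such an average depends only on the symmetrised form, and hence only on the diagonal. This proves the decomposition. Orthogonality holds because the $\mathbf H_t$ are independent and centred.

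In $\E V_k^2$, only tuples $(t_l)$ and $(t_l')$ that are permutations of each other contribute. Also, $\E(H_{ab}H_{cd})=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Hence $k^2(n)_k\E V_k^2$ is the sum of $c_f(\bi)c_f(\bj)$ over all $\bi$ and all ways of ordering and orienting the $k$ labelled edges $(i_l,i_{l+1})$ into a closed walk $\bj$. Here a loop has two orientations. The walk visits $v$ exactly $d_v$ times, so $c_f(\bj)=c_f(\bi)$. It is determined by its first oriented edge and by a pairing of the $2d_v$ half-edges at each vertex $v$. There are therefore at most $2k\wt(\bi)$ such walks.
\end{proof}

\subsection{Locating the gap}
Let $\bar s=K^{-1}\tr\bS$ and $M_k(\Sig)=\E_{\Sig}(K^{-1}\tr\bS^k)$. For an integer $L$, choose $\widetilde\Sig\in\Theta_n(\eps)$ measurably so as to minimise
\[
\max_{k\leq L}\ \bar s^{\,-k}\bigl|K^{-1}\tr\bS^k-M_k(\widetilde\Sig)\bigr|
\]
to within $1/n$. We make this choice for $\bS/\bar s$ and rescale, so that it is scale equivariant. With tildes marking the quantities attached to $\widetilde\Sig$, define
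\[
\widehat w=\min\{x\geq(1+3\eps/4)\widetilde\tau:\ \widetilde\psi(x)\leq1-\eps/2\}.
\]
Its target is the set
\[
\mathcal W=\{w\in[(1+\eps/2)\tau,\ \eta_J-\eps\tau]:\ \psi(w)\leq1-\eps/4\}.
\]
This set contains $w_0$, and it is an interval because $\psi$ is convex on $(\tau,\eta_J)$. The next lemma is proved in the Appendix.

\begin{lem}
\label{lem:pilot}
There is an $L=L(\eps)$ such that, for $n\geq n_0$ and $\Sig\in\Theta_n(\eps)$, we have $\widehat w\in\mathcal W$ and $\bar s\geq\tau/2$ with probability at least $1-Ce^{-cn}$.
\end{lem}

\subsection{The estimator}
The construction uses positive constants $\zeta,D,\delta,\delta'$, which depend only on $\eps$ and are fixed in the proof of Theorem~\ref{thm:upper}. Consider the rectangles
\[
Q_-=[-D,1-\zeta]+\mathrm i[-D,D],\qquad Q_+=[1+\zeta,D]+\mathrm i[-D,D],
\]
and let $\chi$ equal one on $Q_-$ and zero on $Q_+$. By the Bernstein--Walsh theorem~\cite{Ransford}, a function holomorphic near a compact set with connected complement is approximated there by polynomials at a geometric rate. Apply this on slightly larger rectangles, take real parts of the coefficients, and use Cauchy's estimates. We obtain a real polynomial $q$ of degree less than $d=\lfloor\delta n\rfloor$ with
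\begin{equation}
\label{eqn:approx}
|q-\chi|+|q'|+|q''|\leq Ce^{-cn}\quad\text{on }Q_-\cup Q_+ .
\end{equation}
Put $q_w(x)=q(x/w)$ and $p_w(x)=xq(x/w)$. For $w\in\mathcal W$, the traces of $q_w(\Sig)$ and $p_w(\Sig)$ will be close to $m$ and $m\tau$. Evaluate $U[q_w]$ and $U[p_w]$ at $w=\widehat w$, let $\widehat m$ be the element of $\{1,\ldots,K\}$ nearest to $U[q_{\widehat w}]$, and define
\begin{equation}
\label{eqn:est}
\widehat J=K-\widehat m,\qquad
\widehat\tau=U[p_{\widehat w}]/\widehat m\quad\text{truncated to }[-e^{\delta'n}\bar s,\ e^{\delta'n}\bar s].
\end{equation}
The truncation serves only to control the event on which the gap is missed.

\section{Separated signals: bias and asymptotic distribution}
\label{sec:bias}

If the projection $\mathbf P_\perp$ onto the noise subspace were known, we could use $\widehat\tau_{\mathrm{or}}=\tr(\mathbf P_\perp\bS)/m$. This oracle is distributed as $\tau\chi^2_{nm}/(nm)$ and attains the Cram\'er--Rao bound $2\tau^2/(nm)$ of the Wishart model.

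\begin{theorem}
\label{thm:upper}
For all $n\geq n_0$, all $K$ and all $\Sig\in\Theta_n(\eps)$, the estimator \eqref{eqn:est} satisfies
\begin{align}
|\E\widehat\tau-\tau|&\leq C\tau e^{-cn},& \PP(\widehat J\neq J)&\leq Ce^{-cn},\label{eqn:main}\\
\E(\widehat\tau-\widehat\tau_{\mathrm{or}})^2&\leq\frac{C\tau^2J}{n^2m},&
\E(\widehat\tau-\tau)^2&\leq\frac{2\tau^2}{nm}\Bigl(1+\frac{CJ}n\Bigr).\label{eqn:mse}
\end{align}
\end{theorem}

\begin{proof}[Proof (sketch)]
Separation provides a contour on which $\psi<1$, so the terms in Lemma~\ref{lem:var} decay geometrically. The linear term gives the oracle. Up to the error in \eqref{eqn:approx}, higher terms involve only words that contain both a signal and a noise index. Changing $w$ within $\mathcal W$ has an exponentially small effect, so the same data can be used to choose it. See the Appendix for the complete argument.
\end{proof}

The first bound in \eqref{eqn:mse} and the central limit theorem for $\chi^2_{nm}$ give the limiting distribution.

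\begin{corollary}
Along any sequence $\Sig\in\Theta_n(\eps)$ with $J=o(n)$, we have $(nm/2)^{1/2}(\widehat\tau/\tau-1)\Rightarrow\mathcal N(0,1)$.
\end{corollary}

In the fixed-dimensional setting of \eqref{eqn:ms}, every $\Sig$ belongs to $\Theta_n(\eps)$ for small $\eps$ and large $n$. Theorem~\ref{thm:upper} then removes every term of the bias expansion and keeps the normal limit of the MML estimate. The classes grow as $\eps$ decreases. Letting $\eps\to0$ slowly enough therefore gives a single efficient estimator with bias $O(e^{-n/\log n})$ at every fixed $\Sig$.

For the lower bounds, we fix $J$ and let the estimator know it. Given $0<r<R$, let $\mathcal C(r,R)$ be the class of matrices \eqref{eqn:model} with $\tau>0$ and $r\leq\rho_J\leq\rho_1\leq R$.

\begin{theorem}
\label{thm:lower}
There is a constant $C=C(r,R)$ with the following property. For all $n\geq1$, $1\leq J<K$ and $M\geq1$, every estimator with $\E(\widetilde\tau/\tau)^2\leq M^2$ on $\mathcal C(r,R)$ satisfies
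\[
\sup_{\mathcal C(r,R)}|\E\widetilde\tau/\tau-1|\geq(MKe^n)^{-C}.
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
The mean of an estimator is holomorphic in $\eta_J$, so a very small bias propagates to $\eta_J=\tau$. There, symmetry prevents the mean from following the noise eigenvalues while ignoring $\eta_J$. The Appendix gives the details.
\end{proof}

\section{Proportional regime: threshold and bias--risk exponent}
\label{sec:prop}

Now let $m/n\to\gamma\in(0,\infty)$ and $J/n\to\beta\in[0,1)$. Define the critical ratio $\rho_c$ by
\begin{equation}
\label{eqn:crit}
\rho_c^{2/3}=\gamma^{1/3}+\beta^{1/3}(1+\rho_c)^{2/3}.
\end{equation}
Its role comes from the identity
\begin{equation}
\label{eqn:min}
\inf_{0<x<\rho}\Bigl\{\frac\gamma{x^2}+\frac{\beta(1+\rho)^2}{(\rho-x)^2}\Bigr\}
=\frac{\{\gamma^{1/3}+\beta^{1/3}(1+\rho)^{2/3}\}^3}{\rho^2}.
\end{equation}
The right-hand side decreases from $\infty$ to $\beta$ and equals one exactly at $\rho_c$. For $\beta=0$ we have $\rho_c=\sqrt\gamma$. At $\gamma=1/2$ this is $0.71$, whereas the MML limit theory in~\cite{MS} needs $\rho_J>1.98$.

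Fix $r>0$ and $R>\max(r,\rho_c)$. The least bias compatible with a relative root mean squared error $A/n$ is
\[
B_n(A)=\inf\Bigl\{\sup_{\mathcal C(r,R)}|\E\widetilde\tau/\tau-1|:\ \sup_{\mathcal C(r,R)}\E(\widetilde\tau/\tau-1)^2\leq A^2/n^2\Bigr\},
\]
where the infimum is over all estimators and $\inf\emptyset=\infty$.

\begin{corollary}
\label{cor:above}
If $r>\rho_c$, there are $c,C,A_0>0$ such that, for each $A\geq A_0$ and all large $n$,
\[
e^{-Cn}\leq B_n(A)\leq e^{-cn}.
\]
\end{corollary}

\begin{proof}
The function $\eta^2/(\eta-w)^2$ decreases for $\eta>w$. Hence \eqref{eqn:min}, with $\rho=r$ and $w_0=\tau(1+x)$, shows that $\mathcal C(r,R)\subset\Theta_n(\eps)$ for some $\eps$ and all large $n$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

Below the threshold, a bias of order $1/n$ is unavoidable. Its coefficient can still be made arbitrarily small, at the following cost.

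\begin{theorem}
\label{thm:frontier}
Let $J$ be fixed and $r<\sqrt\gamma$, and put
\[
\kappa=\frac{\arccos s}{\arcsin s},\qquad s=\frac{\sqrt\gamma-r}{\sqrt\gamma+r}.
\]
For every $\epsilon>0$, there are $c,C,A_0>0$ such that, for all $A\geq A_0$,
\[
cA^{-\kappa-\epsilon}\leq\liminf_{n\to\infty}nB_n(A)\leq\limsup_{n\to\infty}nB_n(A)\leq CA^{-\kappa+\epsilon}.
\]
The lower bound holds for every sequence $J=o(n)$.
\end{theorem}

\begin{proof}[Proof (sketch)]
The limiting bias is holomorphic in $\rho_J$ on the disc of radius $\sqrt\gamma$. It is of size at most $A$ on compact subsets, up to a constant, and it cannot be small throughout a neighbourhood of the origin. The harmonic measure of the slit $[r,\sqrt\gamma)$ then limits how small it can be on that slit. A polynomial approximation to the extremal function gives a matching estimator. Both bounds are proved in the Appendix.
\end{proof}

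For example, $\kappa=2$ when $r=\sqrt\gamma/3$. The exponent tends to zero as $r\downarrow0$ and to infinity as $r\uparrow\sqrt\gamma$. With proportionally many components, crossing the threshold changes the rate of estimation itself.

\begin{theorem}
\label{thm:rate}
If $\beta>0$ and $r<\rho_c$, then
\[
n^2\inf_{\widetilde\tau}\sup_{\mathcal C(r,R)}\E(\widetilde\tau/\tau-1)^2\longrightarrow\infty .
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
Derivatives of the mean of an invariant estimator along cycles of matrix entries are divided differences of its gradient. A variance of order $n^{-2}$ forces the limiting gradient to extend holomorphically to a region that joins the noise and signal eigenvalues. The extension is bounded, has arbitrarily many zeros among the signal eigenvalues, and equals $1/\gamma$ at the noise eigenvalue. The Appendix shows in full that this is impossible.
\end{proof}

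\section{Discussion}
\label{sec:disc}

For separated signals, the first-order biases in \eqref{eqn:ms} belong to the estimators and not to the model. The least attainable bias is exponentially small, and reaching it costs no first-order efficiency when $J=o(N)$. Below the critical ratio \eqref{eqn:crit}, the obstruction lies in the model: no estimator combines an error of order $1/N$ with a bias of smaller order.

Several questions remain. The constants $c$ and $C$ in Corollary~\ref{cor:above} do not match, and the case $r=\rho_c$ is not covered. Theorem~\ref{thm:frontier} lets $n\to\infty$ before $A\to\infty$. The upper bounds assume bounded signal-to-noise ratios. Finally, the estimator \eqref{eqn:est} is designed to establish what is attainable. It is not constrained to be positive, and we have not studied its numerical behaviour at small sample sizes.

\appendices
\section{Proofs}

The estimators in the upper bounds are scale equivariant, so we take $\tau=1$ there. In the lower bounds we reveal that $\bm\mu=\mathbf 0$. This adds one degree of freedom, which affects none of the statements, so we continue to write $n$. Conditioning on $\bS$ and averaging over the orthogonal group increase neither the worst-case bias nor the worst-case second moments. We may thus assume that a competing estimator depends only on the sample eigenvalues.

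We use two classical facts. The \emph{two-constants theorem}~\cite{Ransford} concerns a holomorphic function $G$ with $|G|\leq M$ on a bounded domain. If its boundary values are at most $b\leq M$ in modulus on a set of harmonic measure $\omega(z)$, then $|G(z)|\leq b^{\omega(z)}M^{1-\omega(z)}$. \emph{Hypercontractivity}~\cite{Janson} states that a polynomial $Y$ of degree $k$ in Gaussian variables satisfies $\|Y\|_p\leq(p-1)^{k/2}\|Y\|_2$ for $p\geq2$.

\subsection{Proof of Lemma~\ref{lem:pilot}}

Write $\bS=\Sig^{1/2}\mathbf Z'\mathbf Z\Sig^{1/2}/n$ with $\mathbf Z$ standard Gaussian. The quantity $(K^{-1}\tr\bS^k)^{1/(2k)}$ is a norm of $\mathbf Z$ and is at most $(\eta_1/n)^{1/2}\|\mathbf Z\|_{\mathrm{op}}$. It therefore has bounded mean and is $Cn^{-1/2}$-Lipschitz. For fixed $L$ and $b\leq1/2$, Gaussian concentration gives
\[
\max_{k\leq L}|K^{-1}\tr\bS^k-M_k(\Sig)|\leq b
\]
outside an event of exponentially small probability. When this holds, $1/2\leq\bar s\leq2/\eps$ and
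\[
|M_k(\widetilde\Sig)-M_k(\Sig)|\leq C_L(b+1/n),\qquad k\leq L .
\]
For small $b$ and large $n$, the case $k=1$ gives $\widetilde\tau\leq2/\eps$. Both spectra then lie in $[0,2/\eps^2]$.

Let $\alpha_l=K^{-1}\tr\Sig^l$. By Wick's formula, $M_k(\Sig)$ is a sum over pairings of terms $n^{u-k}K^{v-1}\alpha_{l_1}\cdots\alpha_{l_v}$ with $l_1+\cdots+l_v=k$. Here $u+v\leq k+1$, because the $u$ free sample indices and $v$ free coordinate indices are the vertices of a connected graph with $k$ edges. The coefficients are thus bounded in terms of $k$ and $\eps$, and the total coefficient of $\alpha_k$ is at least one. Induction on $k$ gives $|\widetilde\alpha_k-\alpha_k|\leq C_L(b+1/n)$ for $k\leq L$.

On a compact interval, convergence of all moments is equivalent to convergence in Wasserstein distance. By compactness, for any $a>0$ we can therefore choose $L$, then $b$, then $n_0$, so that
\[
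K^{-1}\sum_i|\widetilde\eta_i-\eta_i|\leq a .
\]
Both smallest eigenvalues have multiplicity at least $\eps K$, so $|\widetilde\tau-1|\leq a/\eps$. Moreover, $|\widetilde\psi(x)-\psi(x)|\leq Ca$ whenever the real number $x$ is at least $\eps/4$ from both spectra. This holds because $\eta\mapsto\eta^2/\max(|x-\eta|,\eps/4)^2$ is $C$-Lipschitz on $[0,2/\eps^2]$.

Take $a$ so small that $Ca\leq\eps/4$ and $1+\eps/2\leq(1+3\eps/4)\widetilde\tau\leq1+\eps$. Then $|\widetilde\psi-\psi|\leq\eps/4$ on the interval $[(1+3\eps/4)\widetilde\tau,\min(w_0,\widetilde w_0)]$. By definition, $\widehat w\leq\widetilde w_0$. If $w_0<\widetilde w_0$, then $\widetilde\psi(w_0)\leq1-3\eps/4$, so $\widehat w\leq w_0$ as well. Thus $\widehat w$ lies in that interval and $\psi(\widehat w)\leq1-\eps/4$, which gives $\widehat w\in\mathcal W$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Contours.} For $w\in\mathcal W\subset[1,1/\eps]$, let $\Gamma_w$ be the boundary of $wQ_-\cup wQ_+$. If $\zeta\leq\eps^2/4$, the interval $[w(1-\zeta),w(1+\zeta)]$ is at least $\eps/4$ from the spectrum, and $|\psi'|\leq C$ there. For small $\zeta$ we thus have $\psi\leq1-\eps/8$ on this interval. The same bound holds on the two inner sides of $\Gamma_w$, since $\psi(x+\mathrm iy)\leq\psi(x)$. For large $D$ it holds on the other sides too, the noise eigenvalue lies inside $wQ_-$, and the signal eigenvalues lie inside $wQ_+$.

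Put $a_v(z)=\eta_v^2/|z-\eta_v|^2$. On $\Gamma_w$ we have $\sum_va_v\leq(1-\eps/8)n$ and $\max_va_v\leq16\eps^{-4}$. Choose $\delta<1/2$ so that
\[
\theta=\frac{1-\eps/8+32\delta\eps^{-4}}{1-\delta}<1 .
\]
Let $f$ have degree at most $d$. The Cauchy--Schwarz inequality in \eqref{eqn:coef} gives
\begin{equation}
\label{eqn:cs}
c_f(\bi)^2\leq C\sup_{\Gamma_w}|f'|^2\int_{\Gamma_w}\prod_la_{i_l}(z)\,|dz| .
\end{equation}
Combining this with \eqref{eqn:sum}, \eqref{eqn:var} and $(n)_k\geq\{(1-\delta)n\}^k$, we obtain
\begin{equation}
\label{eqn:geo}
\E V_k^2\leq C\theta^k\sup_{\Gamma_w}|f'|^2,\qquad
\Var U[f]\leq\Var V[f]\leq C\sup_{\Gamma_w}|f'|^2 .
\end{equation}

\emph{A fixed separating point.} Let $f=p_{w_0}$ and $T_0=U[f]/m$. By \eqref{eqn:approx}, $f'(z)=\chi(z/w_0)+O(e^{-cn})$ on and inside $\Gamma_{w_0}$. Since $K\leq Cn$, also $\tr f(\Sig)=m+O(e^{-cn})$. The linear term is
\[
V_1=\sum_if'(\eta_i)(S_{ii}-\eta_i)=m(\widehat\tau_{\mathrm{or}}-1)+O_{L^2}(e^{-cn}).
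\]
For $k\geq2$, split $c_f(\bi)$ into the integrals with $f'(z)$ replaced by $\chi(z/w_0)$ and by the error. The error contributes at most $C\theta^ke^{-cn}$ to \eqref{eqn:var}. The main integral vanishes if all indices are signal indices, because there is then no pole in $w_0Q_-$. It also vanishes if all are noise indices, because the integrand is then $(z-1)^{-k}$.

By symmetry, the sum over the remaining words is at most $k^2$ times the sum over words with $i_1\leq J<i_2$. Apply the bound \eqref{eqn:cs} to the main integral and sum over $i_k,\ldots,i_3$ as in \eqref{eqn:sum}. The sums over $i_2$ and $i_1$ contribute at most $Cm$ and $CJ$. Hence
\[
\E V_k^2\leq Ck^2\theta^{k-2}Jm/n^2+C\theta^ke^{-cn},\qquad k\geq2.
\]
It follows that
\begin{equation}
\label{eqn:T0}
T_0=\widehat\tau_{\mathrm{or}}+Z+O_{L^2}(e^{-cn}),\qquad
Z=\frac1m\E\Bigl(\sum_{k\geq2}V_k\Bigm|\bS\Bigr),\qquad \E Z^2\leq\frac{CJ}{n^2m}.
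\end{equation}
The variable $Z$ is centred. It is uncorrelated with $\widehat\tau_{\mathrm{or}}$, which is a linear function of $\bS$. Finally, choose $p>2$ with $(p-1)^2\theta<1$. Since $V_k$ has degree $2k$, hypercontractivity and \eqref{eqn:geo} give $\|T_0\|_p\leq C$.

\emph{The estimated separating point.} Let $w\in\mathcal W$. By \eqref{eqn:approx}, the polynomials $\partial_wp_w$ and $\partial_wq_w$, their derivatives, and $q_w'$ are all $O(e^{-cn})$ on and inside $\Gamma_w$. By unbiasedness and \eqref{eqn:geo}, each of $U[\partial_wp_w]$, $U[\partial_wq_w]$ and $U[q_w]-m$ is $O_{L^2}(e^{-cn})$. The map $U$ is linear, so integration over the interval $\mathcal W$ shows that
\[
\Delta=\sup_{w\in\mathcal W}\bigl\{|U[p_w]-U[p_{w_0}]|+|U[q_w]-m|\bigr\}=O_{L^2}(e^{-cn}).
\]
By Lemma~\ref{lem:pilot} and Markov's inequality, there is a $c_1>0$ for which the event
\[
\mathcal E=\{\widehat w\in\mathcal W,\ \bar s\geq1/2,\ \Delta\leq e^{-c_1n}\}
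\]
satisfies $\PP(\mathcal E^c)\leq Ce^{-2c_1n}$. On $\mathcal E$ we have $\widehat m=m$ for $n\geq n_0$, which proves the claim about $\widehat J$.

Set $\delta'=c_1/4$. By the definition of the truncation,
\[
|\widehat\tau-T_0|\leq e^{-c_1n}+(|T_0|+1)\mathbf 1\{|T_0|+1>e^{\delta'n}/2\}+(|T_0|+e^{\delta'n}\bar s)\mathbf 1_{\mathcal E^c}.
\]
We have $\|T_0\|_p+\|\bar s\|_4\leq C$, so H\"older's and Markov's inequalities give $\|\widehat\tau-T_0\|_2\leq Ce^{-cn}$. Thus \eqref{eqn:T0} holds with $\widehat\tau$ in place of $T_0$. Since $e^{-cn}\leq C/(n^2m)$, the bounds \eqref{eqn:main} and \eqref{eqn:mse} follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $b$ be the worst-case relative bias; we may assume $b\leq1$. Put $x_0=1+R$ and fix $0<a<1$ with $(1+r)(1+a)<x_0$. For $t\in[1,1+a]$, let $g(x,t)$ be the mean of the estimator under
\[
\Sig=\operatorname{diag}(x_0\mathbf I_{J-1},\ x,\ t\mathbf I_m).
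\]
This matrix is in the class when $x\in I=[(1+r)(1+a),x_0]$. Hence $|g(x,t)-t|\leq2b$ on $I$.

Choose a bounded convex neighbourhood $\mathcal D\subset\mathbb C$ of $[1,x_0]$ on which $|x|\geq1/2$ and $\re(x_0/x)\geq3/4$. The likelihood ratio of $(x,t)$ to $(x_0,t)$ is holomorphic in $x\in\mathcal D$. Its squared modulus has expectation
\[
\Bigl\{\frac{|x_0/x|^2}{2\re(x_0/x)-1}\Bigr\}^{n/2}\leq e^{Cn}.
\]
Consequently $g(\cdot,t)$ is holomorphic on $\mathcal D$, and $|g-t|\leq Me^{Cn}$ there. On a fixed compact neighbourhood of $[1,1+a]$, the harmonic measure of $I$ in $\mathcal D\setminus I$ is at least some $\omega_0>0$. The two-constants theorem and Cauchy's estimate give
\[
|g(t,t)-t|+|\partial_xg(t,t)|\leq Me^{Cn}b^{\omega_0}.
\]
The mean is a smooth symmetric function of the last $m+1$ diagonal entries near the point where all equal $t$. Therefore $\frac{d}{dt}g(t,t)=(m+1)\partial_xg(t,t)$. Integration over $[1,1+a]$ yields $a\leq(m+3)Me^{Cn}b^{\omega_0}$, which proves the theorem. \qed

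\subsection{Proof of Theorem~\ref{thm:frontier}}

For $a>r$, put $s_a=(a-r)/(a+r)$ and
\[
\phi_a(z)=s_a\frac{a+z}{a-z}.
\]
This function maps the disc $|z|<a$ onto the right half-plane, the slit $[r,a)$ onto $[1,\infty)$, and the origin to $s_a$. The harmonic measure of the slit in the slit disc is $(2/\pi)\re\arcsin\phi_a(z)$, as its boundary values show.

\emph{Upper bound: the polynomial.} Take $\sqrt\gamma<a'<a<R$ and $u>0$. The function $\cosh(u\arccos y)$ is holomorphic for $\re y>0$, because $\arccos y$ only changes sign across $[1,\infty)$. Its modulus is at most $e^{\pi u/2}$ on this half-plane and at most one on $[1,\infty)$. Define
\[
F(z)=z\,\frac{\cosh\{u\arccos\phi_a(z)\}}{\cosh(u\arccos s_a)},\qquad |z|\leq a',
\]
and extend $F$ by the constant $F(a')$ along $[a',R]$. Then $F(0)=0$ and $F'(0)=1$.

The union of the disc and the segment is compact with connected complement, and $F$ is continuous on it and holomorphic in its interior. By Mergelyan's theorem~\cite{Rudin}, $F$ is a uniform limit of polynomials there. Taking real parts of the coefficients and adding a small linear correction, we find a real polynomial $f(z)=\sum_{k\geq1}f_kz^k$ with $f_1=1$ and
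\begin{equation}
\label{eqn:extremal}
\sup_{|z|\leq a'}|f|\leq3ae^{u\arcsin s_a},\qquad \sup_{[r,R]}|f|\leq3ae^{-u\arccos s_a}.
\end{equation}

\emph{Upper bound: the estimator.} Keep $f$ fixed as $n\to\infty$, and use
\[
\widetilde\tau=\Bigl\{t+\frac tm\,U[f(\cdot/t-1)]\Bigr\}\Big|_{t=\bar s}.
\]
For deterministic $t$,
\[
U[f(\cdot/t-1)]=mf(1/t-1)+\sum_{j\leq J}f(\eta_j/t-1)+Z(t),
\]
where $Z(t)$ is a polynomial in $1/t$ with centred random coefficients. By Lemma~\ref{lem:var}, \eqref{eqn:sum} and hypercontractivity, these coefficients are bounded in every $L^p$. Since $J$ is fixed, $\tr\bS-K$ has bounded mean and variance, so $\|\bar s-1\|_p=O(1/n)$ for every $p$. Each negative moment of $\bar s$ is eventually bounded, because $\bar s$ dominates $\chi^2_{nK}/(nK)$. The function $t+tf(1/t-1)-1$ has a double zero at $t=1$. Hence, uniformly on the class,
\[
\widetilde\tau-1=\frac1m\Bigl\{\sum_{j\leq J}f(\rho_j)+Z(1)\Bigr\}+O_{L^2}(n^{-2}).
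\]
In the bound \eqref{eqn:var} for $Z(1)$, words containing a signal index contribute $O(1/n)$. Every other word of length $k$ has coefficient $kf_k$. By \eqref{eqn:sum}, \eqref{eqn:extremal} and Cauchy's estimates,
\[
\limsup_n\ \sup_{\mathcal C(r,R)}\Var Z(1)\leq\sum_k2kf_k^2\gamma^k\leq Ce^{2u\arcsin s_a}.
\]
For large $n$, the root mean squared error is thus at most $Ce^{u\arcsin s_a}/n$ and the bias is at most $Ce^{-u\arccos s_a}/n$, with $C$ independent of $u$. Choose $u$ so that $Ce^{u\arcsin s_a}=A$. Taking $a$ close to $\sqrt\gamma$ gives the upper bound.

\emph{Lower bound: the limit experiment.} Let $J=o(n)$. Give the first $J-1$ coordinates a fixed variance in $(1+r,1+R)$ and make them independent of the other $p=m+1$ coordinates. Give these the covariance $\tau(\mathbf I_p+\rho\mathbf e\mathbf e')$, where $\mathbf e$ is a unit vector and $\tau=1+h/n$. The first block is ancillary and can be averaged out. After averaging over rotations of the second block, the estimator depends only on the eigenvalues of the sample covariance of that block, which we now call $\bS$.

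Let $\PP_{h,\rho}$ be the law of these eigenvalues. For $h=0$, let $L_n(\rho)$ be their likelihood ratio against $\rho=0$, and let $L_n^\circ(\rho)$ be that of the eigenvalues divided by their sum. Theorem~7 of~\cite{OMH} gives the following under $\PP_{0,0}$, for $0<\rho<\sqrt\gamma$. First,
\begin{equation}
\label{eqn:omh}
\log L_n(\rho)=\log L_n^\circ(\rho)+\frac\rho{2\gamma}(\tr\bS-p)-\frac{\rho^2}{4\gamma}+o_P(1).
\end{equation}
Second, $\log L_n^\circ$ converges to a Gaussian process with covariance $\sum_{k\geq2}(\rho\rho'/\gamma)^k/(2k)$ and with mean equal to minus half its variance.

Under $\PP_{0,0}$, the variable $\tr\bS-p$ converges to $\mathcal N(0,2\gamma)$ and is independent of $L_n^\circ$. A direct expansion gives
\[
\log\frac{d\PP_{h,0}}{d\PP_{0,0}}=\frac h2(\tr\bS-p)-\frac{\gamma h^2}4+o_P(1),
\]
so these two laws are mutually contiguous. We may therefore apply \eqref{eqn:omh} to $\bS/\tau$. This leaves $L_n^\circ$ unchanged and lowers the trace by $\gamma h+o_P(1)$. Adding the two log-likelihood ratios, we obtain the finite-dimensional convergence
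\[
\log\frac{d\PP_{h,\rho}}{d\PP_{0,0}}\Rightarrow\sum_{k\geq1}\Bigl(v_k\xi_k-\frac{v_k^2}2\Bigr),
\qquad v_1=\frac{\gamma h+\rho}{\sqrt{2\gamma}},\quad v_k=\frac{\rho^k}{\sqrt{2k\gamma^k}}\quad(k\geq2),
\]
with independent standard normal $\xi_k$. In particular, all the laws $\PP_{h,\rho}$ are mutually contiguous.

\emph{Lower bound: continuation.} Suppose that, along a subsequence, there are estimators with relative root mean squared error at most $A/n$ and relative bias at most $b/n$. We may assume $A\geq1$ and $b\leq A$. Then $T_n=n(\widetilde\tau-1)$ is tight under $\PP_{0,\rho_0}$ for a rational $\rho_0\in(r,\sqrt\gamma)$, and hence under $\PP_{0,0}$. Along a further subsequence, it converges to some $T$ jointly with the likelihood ratios at all rational $(h,\rho)$. Realise $T$ on the same space as the $\xi_k$ and put
\[
\Psi(\mathbf v)=\E\Bigl[T\exp\sum_k(v_k\xi_k-v_k^2/2)\Bigr],\qquad G(h,\rho)=\Psi(\mathbf v(h,\rho))-h .
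\]
By Le Cam's third lemma~\cite{vdV}, the limit law of $T_n$ under $\PP_{h,\rho}$ is the law of $T$ tilted by this exponential. By Fatou's lemma, its second moment at $\mathbf v_0=\mathbf v(0,\rho_0)$ is at most $A^2$. The Cauchy--Schwarz inequality then shows that $\Psi$ is holomorphic on complex $\ell^2$, with
\[
|\Psi(\mathbf v)|\leq A\exp(\|\mathbf v-\mathbf v_0\|^2/2).
\]

Fix $a\in(r,\sqrt\gamma)$. For $h\in[0,1]$, the function $G(h,\cdot)$ is holomorphic and bounded by $CA$ on $|\rho|\leq a$. Uniform integrability and continuity give $|G(h,\rho)|\leq b$ for $\rho\in[r,a]$. Let $0<\omega<(2/\pi)\arcsin s_a$. The harmonic measure of the slit exceeds $\omega$ near the origin. The two-constants theorem and Cauchy's estimate therefore give
\[
|G(h,0)|+|\partial_\rho G(h,0)|\leq Cb^\omega A^{1-\omega}.
\]
At $\rho=0$ we have $\partial_h\mathbf v=\gamma\,\partial_\rho\mathbf v$, and so $1+\partial_hG(h,0)=\gamma\,\partial_\rho G(h,0)$. Integration over $h\in[0,1]$ yields $1\leq Cb^\omega A^{1-\omega}$, that is, $b\geq cA^{-(1-\omega)/\omega}$. The ratio $(1-\omega)/\omega$ can be taken arbitrarily close to $\kappa$, which completes the proof. \qed

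\subsection{Proof of Theorem~\ref{thm:rate}}

Let $T$ be a function of the sample eigenvalues with finite variance at a diagonal $\Sig$. Its mean $g$ is a smooth, orthogonally invariant function of the covariance matrix near $\Sig$. Let $\partial_{ij}$ denote differentiation along $\mathbf e_i\mathbf e_j'+\mathbf e_j\mathbf e_i'$, also when $i=j$. For a word with distinct entries, define
\[
D(\bi)=\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_ki_1}g(\Sig).
\]

\begin{lem}
\label{lem:cycle}
If $(u,\bi,v)$ has distinct entries, where $\bi$ may be empty, then
\begin{equation}
\label{eqn:rec}
(\eta_u-\eta_v)D(u,\bi,v)=D(u,\bi)-D(\bi,v).
\end{equation}
Moreover, summing over words of length $k$ with distinct entries,
\begin{equation}
\label{eqn:bhat}
\sum_{\bi}D(\bi)^2\prod_l\eta_{i_l}^2\leq(2kn^k+k!\,2^kn^{k-1})\Var T .
\end{equation}
\end{lem}

\begin{proof}
Invariance under rotations of the $(u,v)$ plane gives
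\[
\sum_j(X_{vj}\partial_{uj}-X_{uj}\partial_{vj})g(\mathbf X)=0.
\]
Differentiate along each edge of the path $(u,\bi,v)$ and set $\mathbf X=\Sig$. The terms in which no coefficient is differentiated give $(\eta_v-\eta_u)D(u,\bi,v)$. The last edge acting on $X_{vj}$ gives $D(u,\bi)$, and the first edge acting on $X_{uj}$ gives $-D(\bi,v)$. This proves \eqref{eqn:rec}.

On the Gaussian density of $(\mathbf y_t)$, the operator $\partial_{ij}$ acts as $\sum_t\partial^2/\partial y_{ti}\partial y_{tj}$. With $z_{ti}=y_{ti}/\sqrt{\eta_i}$, it follows that
\[
D(\bi)\prod_l\eta_{i_l}=\E(TF_{\bi}),\qquad
F_{\bi}=\sum_{t_1,\ldots,t_k=1}^n\ :\!\prod_lz_{t_li_l}z_{t_li_{l+1}}\!:\ ,
\]
where the colons denote the Wick (Hermite) product. The $F_{\bi}$ are centred, and $\E(F_{\bi}F_{\bj})=0$ unless $\bj$ is a rearrangement of $\bi$. In that case, Wick's formula expresses it as a sum over the $2^k$ matchings of factors that preserve the coordinate index. A matching contributes $n^k$ if it takes edges to edges, and at most $n^{k-1}$ otherwise. For a given $\bi$, exactly $2k$ pairs of a word $\bj$ and a matching are of the first kind, one for each starting edge and direction. The row sums of the nonnegative Gram matrix, and hence its operator norm, are thus at most $2kn^k+k!\,2^kn^{k-1}$. Bessel's inequality gives \eqref{eqn:bhat}.
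\end{proof}

Suppose now that the theorem fails. Then, along a subsequence, there are invariant estimators with relative mean squared error at most $A^2/n^2$ on the class.

\emph{Choice of spectra.} Fix $\rho\in(r,\rho_c)$ and put $\ell=1+\rho$. Choose $L$ distinct points $x_1,\ldots,x_L$ in an interval $I=[\ell-\zeta,\ell+\zeta]\subset(1+r,1+R)$, and let $x_0=1$. Set $\pi_0=\gamma$ and $\pi_a=\beta x_a^2/L$ for $a\geq1$. For $s\in[0,1]$, let $\nu_s$ be the law on $\{0,\ldots,L\}$ with mass $1-s$ at zero and $s/L$ at each other label. Define
\[
h_s(z)=\sum_{a=0}^L\frac{\nu_s(a)^2|z-x_a|^2}{\pi_a}
=\frac{(1-s)^2|z-1|^2}\gamma+\frac{s^2}{\beta L}\sum_{a=1}^L\frac{|z-x_a|^2}{x_a^2}.
\]
If $x_1,\ldots,x_L$ were all equal to $\ell$, then for $z\in[1,\ell]$ we would have
\[
\min_sh_s(z)=\Bigl\{\frac\gamma{(z-1)^2}+\frac{\beta\ell^2}{(z-\ell)^2}\Bigr\}^{-1}.
\]
By \eqref{eqn:min} and $\rho<\rho_c$, this is bounded by a constant less than one. Let $\Omega$ be the open $2\zeta$-neighbourhood of $[1,\ell]$ in $\mathbb C$. By continuity, we can fix $\zeta>0$ and $\theta<1$, independently of $L$ and of the points, so that $\min_sh_s<\theta$ on $\Omega$.

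Let $m_0=m$, and divide the signal coordinates into $L$ blocks with sizes $m_a$ such that $m_a/n\to\beta/L$. Let $g_n(\mathbf u)$ be the mean of the estimator at the diagonal matrix with value $u_a$ on block $a$. On a small fixed closed ball about $\mathbf x=(x_0,\ldots,x_L)$, we have $g_n(\mathbf u)-u_0=O(1/n)$. Any maximiser $\mathbf u^{(n)}$ of $g_n(\mathbf u)-u_0-\|\mathbf u-\mathbf x\|^2$ over this ball therefore tends to $\mathbf x$. It is eventually an interior point, so $\nabla g_n(\mathbf u^{(n)})\to(1,0,\ldots,0)$.

\emph{Divided differences.} At $\mathbf u^{(n)}$, the number $nD(\bi)/2$ depends only on the block labels $\mathbf a=(a_1,\ldots,a_k)$ of $\bi$. There are $\{1+o(1)\}\prod_lm_{a_l}$ words with these labels, so \eqref{eqn:bhat} shows that this number is bounded. A diagonal subsequence gives limits $c(\mathbf a)$ for all $\mathbf a$, with
\begin{equation}
\label{eqn:limit}
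c(0)=1/\gamma,\qquad c(1)=\cdots=c(L)=0,\qquad
\sum_{\mathbf a\in\{0,\ldots,L\}^k}c(\mathbf a)^2\prod_l\pi_{a_l}\leq kA^2/2 .
\end{equation}
The array $c$ is invariant under cyclic shifts and satisfies \eqref{eqn:rec} with nodes $x_a$.

Given $k$, choose a polynomial $P$ such that $P^{(j-1)}(x_a)/(j-1)!$ equals $c(a,\ldots,a)$, with $j$ entries, for all $a$ and all $j\leq k$. Every nonconstant word has a cyclic shift whose first and last labels differ. Induction using \eqref{eqn:rec} therefore shows that, for words of length at most $k$, $c(\mathbf a)$ is the divided difference of $P$ at the corresponding nodes. Consequently,
\[
\mathcal P_k(z;\mathbf a)=\sum_{l=1}^kc(a_1,\ldots,a_l)\prod_{j<l}(z-x_{a_j})
\]
is Newton's form of the Hermite interpolant of $P$. It is symmetric in $a_1,\ldots,a_k$, and it equals $c(a)$ at $x_a$ whenever $a$ is among the labels.

\emph{Holomorphic extension.} Draw the labels independently. Suppose that $a_1,\ldots,a_{k-1}$ have laws $\nu_{s_j}$ with $h_{s_j}(z)<\theta$, and that $a_k$ has an arbitrary law $\nu$. By \eqref{eqn:limit} and the Cauchy--Schwarz inequality,
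\begin{equation}
\label{eqn:newton}
\E\Bigl\{|c(\mathbf a)|\prod_{j<k}|z-x_{a_j}|\Bigr\}\leq A\sqrt k\,\theta^{(k-1)/2}\Bigl(\sum_a\frac{\nu(a)^2}{\pi_a}\Bigr)^{1/2}.
\end{equation}
For $\nu=\nu_s$, the last sum is at most $1/\gamma+1/\beta$. When all labels have law $\nu_s$, the polynomials $\E\mathcal P_k(z;\mathbf a)$ thus converge uniformly on the open set $\{h_s<\theta\}$. Their limit $\Phi_s$ is holomorphic and bounded by a constant independent of $s$ and $L$.

Changing the law of one label changes $\E\mathcal P_k(z;\mathbf a)$ by $O(\sqrt k\,\theta^{k/2})$, provided the other labels satisfy the hypothesis of \eqref{eqn:newton}. Indeed, by symmetry we can place that label last, and then only the last term of $\mathcal P_k$ is affected. Changing all $k$ labels in turn and letting $k\to\infty$ shows that $\Phi_s=\Phi_{s'}$ wherever both are defined. Changing one label to the constant $a$ shows that $\Phi_s(x_a)=c(a)$ whenever $h_s(x_a)<\theta$.

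The functions $\Phi_s$ therefore combine into a holomorphic function $\Phi^{(L)}$ on the connected set $\Omega$. It is bounded independently of $L$, equals $1/\gamma$ at $z=1$, and has $L$ distinct zeros in the compact set $I\subset\Omega$. By Montel's theorem, a subsequence converges locally uniformly as $L\to\infty$, and the limit is not identically zero. By Hurwitz's theorem, the number of zeros in $I$ is bounded along this subsequence. This contradiction proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{TB} M. E. Tipping and C. M. Bishop, ``Probabilistic principal component analysis,'' \emph{J. R. Stat. Soc. B}, vol. 61, pp. 611--622, 1999.
\bibitem{MS} E. Makalic and D. F. Schmidt, ``MML probabilistic principal component analysis,'' arXiv:2209.14559.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol. 33, pp. 1643--1697, 2005.
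\bibitem{KN} S. Kritchman and B. Nadler, ``Determining the number of components in a factor model from limited noisy data,'' \emph{Chemometr. Intell. Lab. Syst.}, vol. 94, pp. 19--32, 2008.
\bibitem{PLY} D. Passemier, Z. Li and J. Yao, ``On estimation of the noise variance in high dimensional probabilistic principal component analysis,'' \emph{J. R. Stat. Soc. B}, vol. 79, pp. 51--67, 2017.
\bibitem{CW} D. Ch\'etelat and M. T. Wells, ``Noise estimation in the spiked covariance model,'' arXiv:1408.6440.
\bibitem{Mestre} X. Mestre, ``Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, pp. 5113--5129, 2008.
\bibitem{YCND} J. Yao, R. Couillet, J. Najim and M. Debbah, ``Fluctuations of an improved population eigenvalue estimator in sample covariance matrix models,'' arXiv:1108.5266.
\bibitem{WN} C. S. Withers and S. Nadarajah, ``Analytic bias reduction for $k$-sample functionals,'' arXiv:0903.2889.
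\bibitem{K1} V. Koltchinskii, ``Asymptotically efficient estimation of smooth functionals of covariance operators,'' arXiv:1710.09072.
\bibitem{K2} V. Koltchinskii, ``Estimation of trace functionals and spectral measures of covariance operators in Gaussian models,'' arXiv:2402.11321.
\bibitem{CK} W. Chang and A. K. Kuchibhotla, ``Sharp debiasing for smooth functional estimation in Banach spaces,'' arXiv:2604.01470.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Relat. Fields}, vol. 113, pp. 221--253, 1999.
\bibitem{TV} S. Th\'epaut and N. Verzelen, ``Optimal estimation of Schatten norms of a rectangular matrix,'' arXiv:2111.13551.
\bibitem{KV} W. Kong and G. Valiant, ``Spectrum estimation from samples,'' \emph{Ann. Statist.}, vol. 45, pp. 2218--2247, 2017.
\bibitem{BM} D. Banerjee and Z. Ma, ``Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models,'' arXiv:1804.00567.
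\bibitem{DS} H. Doss and J. Sethuraman, ``The price of bias reduction when there is no unbiased estimate,'' \emph{Ann. Statist.}, vol. 17, pp. 440--442, 1989.
\bibitem{HP} K. Hirano and J. R. Porter, ``Impossibility results for nondifferentiable functionals,'' \emph{Econometrica}, vol. 80, pp. 1769--1790, 2012.
\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin, ``Asymptotic power of sphericity tests for high-dimensional data,'' \emph{Ann. Statist.}, vol. 41, pp. 1204--1231, 2013.
\bibitem{Bh} A. Bhattacharyya, ``On some analogues of the amount of information and their use in statistical estimation,'' \emph{Sankhy\=a}, vol. 8, pp. 1--14, 1946.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.
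\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
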